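# Sampling discretization of distributions with a linear number of points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a small set of sample points can reproduce the distribution of every function from a finite-dimensional subspace. Let an $n$-dimensional space of real continuous functions satisfy the Nikol'skii inequality $\|f\|_\infty\le\sqrt{Kn}\|f\|_2$. We find at most $C\varepsilon^{-4}\log^9(2/\varepsilon)Kn$ equally weighted points such that, for every $f$ in the space, the sorted sample values approximate the monotone rearrangement of $f$ in $L_2$ with error $\varepsilon\|f\|_2$. For $1<p<2$, we obtain the error $\varepsilon\|f\|_p$ in $L_p$ with $C(p)\varepsilon^{-2p}Kn$ points. For small $\varepsilon$ and $n\ge\varepsilon^{-4}$, the second bound is optimal in order and the first is optimal up to the logarithm.

*Keywords and phrases:* Sampling discretization, Nikol'skii inequality, rearrangement, Wasserstein distance, frame.

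## 1. Introduction

Fix a compact set $\Omega\subset\mathbb R^d$ and a Borel probability measure $\mu$ on it. Functions on $\Omega$ are real-valued. Given points $\xi^1,\dots,\xi^m\in\Omega$, with repetitions allowed, put $\mu_m=\frac1m\sum_j\delta_{\xi^j}$.

Dai, Kosov and Temlyakov [DKT] constructed measures $\mu_m$ that discretize two norms, $L_p$ and $L_2$, on a subspace at once. Both norms are determined by the distribution of $f$. This suggests discretizing the distribution itself.

**The distribution discretization problem.** The nondecreasing rearrangement of $f$ with respect to $\mu$ is $f^\sharp_\mu(s)=\inf\{t:\mu(f\le t)\ge s\}$. Thus $f^\sharp_{\mu_m}$ lists the sample values in increasing order. The quantity
$$W_p(f;\mu,\nu):=\|f^\sharp_\mu-f^\sharp_\nu\|_{L_p(0,1)}$$
is the Wasserstein distance between the distributions of $f$ under $\mu$ and $\nu$. How many points are needed to have
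$$W_p(f;\mu,\mu_m)\le\varepsilon\|f\|_{L_p(\mu)},\qquad \forall f\in X_n\,?\tag{1.1}$$

**The Nikol'skii inequality.** As in [DKT], we assume that $X_n\subset\mathcal C(\Omega)$ has dimension at most $n$ and that, for some $K\ge1$,
$$\|f\|_\infty\le\sqrt{Kn}\,\|f\|_{L_2(\mu)},\qquad\forall f\in X_n.\tag{1.2}$$

Our main results show that a linear number of points suffices.

**Theorem 1.1.** *There is an absolute constant $C$ such that, for every $X_n$ satisfying (1.2) and every $\varepsilon\in(0,1)$, inequality (1.1) with $p=2$ holds for some choice of*
$$m\le C\varepsilon^{-4}\log^9(2/\varepsilon)\,Kn$$
*points.*

**Theorem 1.2.** *Let $1<p<2$. For every $X_n$ satisfying (1.2) and every $\varepsilon\in(0,1)$, inequality (1.1) holds for some choice of $m\le C(p)\varepsilon^{-2p}Kn$ points.*

The powers of $\varepsilon$ cannot be improved.

**Theorem 1.3.** *For all $K\ge1$ and $n\ge2$ there are $\Omega$, $\mu$ and $X_n$ satisfying (1.2) with the following property. If (1.1) holds with $1\le p\le2$ and $0<\varepsilon<1/16$, then $m\ge cKn\min(\varepsilon^{-2p},n)$, where $c>0$ is absolute.*

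**Comment 1.1.** Inequality (1.1) implies
$$\bigl|\|\phi(f)\|_{L_p(\mu_m)}-\|\phi(f)\|_{L_p(\mu)}\bigr|\le\varepsilon\|f\|_{L_p(\mu)}$$
for all $f\in X_n$ and all $1$-Lipschitz functions $\phi$ at once. No convexity, monotonicity or homogeneity of $\phi$ is required. The case $\phi(x)=x$ is Marcinkiewicz discretization.

**Comment 1.2.** For norms, the bounds of [DKT] have order $Kn\log(Kn)$ at fixed accuracy, up to iterated logarithms. For $p=2$, linear bounds follow from the Marcus–Spielman–Srivastava theorem [MSS]; see [LT]. Reis and Rothvoss [RR] proved a linear bound with weights for $p=1$. Under (1.2), Dai and Kosov [DK] discretized all the $L_p$ norms, $p_0\le p\le2$, with one set of $C(p_0,\varepsilon)Kn$ equally weighted points, for any $p_0>0$.

**Comment 1.3.** The supremum of $W_2(f;\mu,\mu_m)$ over the $L_2$ unit ball of $X_n$ is a max-sliced Wasserstein distance. It has been studied for independent random points. Bartl and Mendelson [BM] bounded it by $(n/m)^{1/4}$ plus the square root of the covariance error, assuming equivalence of the $L_q$ and $L_2$ norms for some $q>4$. Boedihardjo [B, Theorem 1.4] obtained the rate $(Kn\log m/m)^{1/4}$ under (1.2), for symmetric measures and symmetrized samples. Random points require a logarithm even for the space of all functions on $n$ atoms. Theorem 1.1 removes the logarithm of the dimension by choosing the points, and needs no symmetry or norm equivalence.

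**Comment 1.4.** We do not settle whether the logarithm of $1/\varepsilon$ in Theorem 1.1 is necessary, and our upper bounds do not cover $p=1$. For $p>2$ no linear bound is possible: the span of $n$ Rademacher functions needs $c(p)n^{p/2}$ points even for the norm.

**Comment 1.5.** As in [DKT], we repeatedly halve a large sample. For one halving we perturb a Gaussian measure so that all the required inequalities hold on its support. We then obtain signs from the Karingula–Lovett form [KL] of the Guo–Fang–Lu balancing method [GFL].

The perturbation comes from recentering a stationary field near its maximum, an idea familiar from Molchan's work [M]. Related one-sided volume and symmetry arguments occur in [RR, BKMT]. Nonlinear functions are handled by a version of Slepian's comparison [S], proved by classical two-point rearrangement. For $p=2$ we decompose $f$ by penalized approximation at every height. A different decomposition of this kind is used in [DK] to control a tent function of $f$.

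Section 2 reduces the upper bounds to a halving theorem, and Section 3 collects the tools. Sections 4 and 5 prove the halving theorem, and Section 6 gives the lower bound. The Gaussian arguments are in two appendices. Constants $C,c>0$ are absolute unless a dependence is shown.

## 2. Iteration lemmas

On $\mathbb R^M$, the notation $\|\cdot\|_p$ means the unnormalized $\ell_p$ norm. We write $\nu_I$ for the uniform probability measure on $I\subset[M]:=\{1,\dots,M\}$.

**Theorem 2.1.** *There is an absolute $\sigma_*>0$ with the following property. Let $X\ne\{0\}$ be a subspace of $\mathbb R^M$ on which $\|f\|_\infty\le\sigma\|f\|_2$, where $\sigma\le\sigma_*$. Then $[M]$ splits into two parts such that each part $I$ has $|I|\ge M/4$ and, for all $f\in X$,*
$$M\,W_p(f;\nu_{[M]},\nu_I)^p\le C(p)\,\sigma\|f\|_p^p,\qquad 1<p<2,\tag{2.1}$$
$$M\,W_2(f;\nu_{[M]},\nu_I)^2\le C\sigma\log^{9/2}(1/\sigma)\|f\|_2^2.\tag{2.2}$$

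In frame language, a Parseval frame of short vectors splits so that, for every vector, both parts reproduce the distribution of its frame coefficients. Taking this theorem for granted until Section 5, we deduce a simultaneous form of the main results.

**Lemma 2.1.** *Assume (1.2), and let $\delta>0$ be below a suitable absolute constant. There are $m\le4\delta^{-2}Kn$ points such that*
$$W_p(f;\mu,\mu_m)\le C(p)\gamma_p(\delta)\|f\|_{L_p(\mu)}$$
*for all $f\in X_n$ and $1<p\le2$. Here $\gamma_p(\delta)=\delta^{1/p}$ for $p<2$, and $\gamma_2(\delta)=\delta^{1/2}\log^{9/4}(1/\delta)$.*

*Proof.* We may assume $X_n\neq\{0\}$. Its $L_1$ unit ball is compact in $\mathcal C(\Omega)$. Partition $\Omega$ into small sets, choose a point in each, and approximate the masses by rationals. This gives a uniform measure $\nu_0$ on a multiset with $W_2(f;\mu,\nu_0)\le\delta\|f\|_{L_1(\mu)}$ on $X_n$.

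Suppose $\nu_l$ is uniform on $M_l$ points and $\|f\|_{L_2(\nu_l)}\ge\frac12\|f\|_{L_2(\mu)}$ on $X_n$. Put $\sigma_l=2\sqrt{Kn/M_l}$. If $\sigma_l>\delta$, stop. Otherwise apply Theorem 2.1 with $\sigma=\sigma_l$, and let $\nu_{l+1}$ be uniform on the smaller part. Then
$$\bigl|\|f\|_{L_p(\nu_{l+1})}-\|f\|_{L_p(\nu_l)}\bigr|\le W_p(f;\nu_l,\nu_{l+1})\le C(p)\gamma_p(\sigma_l)\|f\|_{L_p(\nu_l)}.$$

Since $\sigma_{l+1}\ge\sqrt2\sigma_l$, the sum of $\gamma_p(\sigma_l)$ over the completed steps is at most $C\gamma_p(\delta)$. For small $\delta$, this preserves the lower $L_2$ bound. It also gives $\|f\|_{L_p(\nu_l)}\le C(p)\|f\|_{L_p(\mu)}$. The triangle inequality for $W_p$ completes the proof. ∎

Theorem 1.1 follows with $\delta=c\varepsilon^2\log^{-9/2}(2/\varepsilon)$, and Theorem 1.2 with $\delta=c(p)\varepsilon^p$.

We next express the error of one halving through signs $s_1,\dots,s_M$. For $J=[a,b]\subset(0,\infty)$ put
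$$d_J(f)=\min\Bigl\{\Bigl|\sum_is_i\beta_i\Bigr|:\ \mathbf 1_{f(i)\ge b}\le\beta_i\le\mathbf 1_{f(i)>a}\Bigr\}.$$
For $j\ge0$, let $\Delta_j(f)$ be the sum of $d_J(f)$ over the $2^j$ dyadic subintervals of $[1,2]$ of length $2^{-j}$.

**Lemma 2.2.** *Let $|\sum_is_i|=\kappa M\le M/2$ and $I=\{i:s_i=1\}$. For $1<p\le2$,*
$$M\,W_p(f;\nu_{[M]},\nu_I)^p\le C\sum_\pm\sum_{j\ge0}\sum_{k\in\mathbb Z}2^{(k-j)p}\Delta_j(\pm2^{-k}f)+C(p)\kappa\|f\|_p^p.$$

*Proof.* Every interval $[x,y]$ contains $J$ or $-J$ for some closed dyadic $J\subset(0,\infty)$ with $|J|\ge(y-x)/16$. Indeed, by symmetry assume $y\ge|x|$, and choose $J$ inside $[\max(x,y/2),y]$.

By monotonicity, the set on which $J=[a,b]$ lies between the two rearrangements has measure
$$\bigl(\nu_I(f\ge b)-\nu_{[M]}(f>a)\bigr)_++\bigl(\nu_{[M]}(f\ge b)-\nu_I(f>a)\bigr)_+.$$
For the minimizing $\beta$, this is at most
$$\Bigl|\int\beta\,d(\nu_I-\nu_{[M]})\Bigr|\le\frac2M\bigl(d_J(f)+\kappa\,\#\{f>a\}\bigr).$$
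Multiply by $(16|J|)^p$, sum over $J$, and do the same for $-f$. The terms containing $\kappa$ are controlled by
$$\sum_{j\ge0}2^{j(1-p)}\sum_k2^{kp}\#\{|f|>2^k\}\le C(p)\|f\|_p^p.\qquad∎$$

Let $\Psi_j$ consist of the continuous functions that vanish on $(-\infty,1]$, are constant on $[2,\infty)$, and have slope $0$ or $\pm1$ on each of the $2^{j+2}$ equal subintervals of $[1,2]$. For all $f,\tilde f\in\mathbb R^M$,
$$\Delta_j(f)\le2^{j+1}\max_{\psi\in\Psi_j}\Bigl|\sum_is_i\psi(\tilde f(i))\Bigr|+2^j\#\{|f-\tilde f|>2^{-j-2}\}.\tag{2.3}$$
To see this, let $b_J$ rise linearly from $0$ to $1$ on the middle half of $J$ and be constant on either side. The choice $\beta_i=b_J(\tilde f(i))$ is allowed whenever $|f(i)-\tilde f(i)|\le2^{-j-2}$. Every sum $\sum_J\pm b_J$ belongs to $2^{j+1}\Psi_j$, and (2.3) follows.

## 3. Admissible systems

A *system* is a family $a=(a_i(t))_{i\in[M],\,t\in T}$ in a finite-dimensional Euclidean space $E$. It is *scalar* if $E=\mathbb R$. We write $\|a\|_1$ for the function $t\mapsto\sum_i|a_i(t)|$.

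**Definition 3.1.** Let $\delta>0$ and $\theta:T\to[0,\infty)$. We write $a\in\mathcal A(\delta,\theta)$ if the following holds for every finite $T_0\subset T$ and every $\epsilon>0$. There are a Euclidean space $E'\supset E$, a $\sigma$-finite measure $d\alpha$, and a probability density $\rho(\alpha,g)$ with respect to $d\alpha\,d\gamma(g)$, where $\gamma$ is the standard Gaussian measure on $(E')^M$. The density is locally Lipschitz in $g$, and
$$\int|\nabla_{g_i}\rho|\,d\alpha\,d\gamma\le\delta+\epsilon,\qquad i\in[M].\tag{3.1}$$
Moreover, for each $t\in T_0$ there is a $\rho$-integrable function $\Theta_t(\alpha)$ with
$$\sum_i\langle g_i,a_i(t)\rangle\le\Theta_t(\alpha)\ \text{ on }\{\rho>0\},\qquad\mathbb E_\rho\Theta_t\le\theta(t)+\epsilon.\tag{3.2}$$
We call $\theta$ a *threshold*.

Gaussian integration by parts and the inequality $|x|\le1+x\tanh x$ give, for unit vectors $e$,
$$\mathbb E_\rho|\langle g_i,e\rangle|\le2+\delta+\epsilon,\qquad|\mathbb E_\rho\langle g_i,e\rangle|\le\delta+\epsilon.\tag{3.3}$$

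**Lemma 3.1.**

(i) *Membership in $\mathcal A(\delta,\theta)$ depends only on the $M$ Gram matrices $(\langle a_i(s),a_i(t)\rangle)_{s,t}$. It is preserved by reindexing, and by multiplying both $a(t)$ and $\theta(t)$ by $c(t)\ge0$.*

(ii) *If $a\in\mathcal A(\delta,\theta)$ and $b\in\mathcal A(\delta',\theta')$, then the direct sum $(a,b)$ is in $\mathcal A(\delta+\delta',\theta+\theta')$.*

(iii) *If $(a,b)\in\mathcal A(\delta,\theta)$, then $a\in\mathcal A(\delta,\theta+\delta\|b\|_1)$.*

(iv) *For $\delta\le1$, every scalar system is in $\mathcal A(\delta,C\log(2/\delta)\|a\|_1)$. Every system is in $\mathcal A(\delta,C(\delta,\dim E)\|a\|_1)$.*

*Proof.* For the first claim in (i), add unused Gaussian coordinates and rotate each $g_i$. The other claims in (i) are immediate. For (ii), multiply the densities. For (iii), include the Gaussian coordinates of $b$ in $\alpha$, subtract $\sum_i\langle g_i,b_i(t)\rangle$ from $\Theta_t$, and use (3.3). For (iv), take $\rho$ proportional to $\prod_i\min(1,(R+1-|g_i|)_+)$ with $R=C\log(2/\delta)$. The vector case follows from (ii). ∎

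The next two theorems are proved in Appendix I.

**Theorem 3.1.** *Let $a\in\mathcal A(\delta,\theta)$. Let $\Phi$ be a map between Euclidean spaces that is positively homogeneous of degree one and $\Lambda$-Lipschitz on a cone containing $0$ and all $a_i(t)$. The cone need not be convex. Then $\Phi(a)\in\mathcal A(\delta,2\Lambda(\theta+\delta\|a\|_1))$.*

**Theorem 3.2.** *Let $a^q\in\mathcal A(\delta_q,\theta_q)$ be at most countably many scalar systems, with $\delta:=\sum_q\delta_q\le1/2$. There are signs $s_i$ such that, for all $q$ and $t$,*
$$\Bigl|\sum_is_ia^q_i(t)\Bigr|\le C\bigl(\theta_q(t)+\delta\|a^q(t)\|_1\bigr).$$

Put
$$\omega(x)=\int_0^x\operatorname{arsinh}y\,dy,\qquad V(\lambda)=\sum_i\omega(\lambda(i)).$$
The function $\omega$ is even and convex. It is comparable to $\min(x^2,|x|\log(2+|x|))$, and $\omega(tx)\le t^2\omega(x)$ for $t\ge1$. Our basic supply of systems is the following result, proved in Appendix II.

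**Theorem 3.3.** *Let $P$ be an orthogonal projection in $\mathbb R^M$ with $P_{ii}\le\sigma^2$ for all $i$, and let $0<\delta\le\sigma\le1$. Let $c_1=1$ and $c_2,\dots,c_D>0$ satisfy $\sum c_l^2\le4$. Put*
$$S=\Bigl(\sum_lc_l^{2/3}\Bigr)^{3/2},\qquad\mathcal Z=\{Z\in\mathbb R^D:Z_1=1,\ |Z_l|=c_l\}.$$
*For each $0<c\le1$, the system $((P\lambda)(i)-c)_+Z$, indexed by $(\lambda,Z)\in\mathbb R^M\times\mathcal Z$, belongs to*
$$\mathcal A\Bigl(C\delta,\ \frac Cc\Bigl[\frac{S\sigma^2}\delta V(\lambda)+\delta V(P\lambda)\Bigr]\Bigr).$$

The vector $Z$ will encode a test function.

**Lemma 3.2.** *There are numbers $c_l$ as above, with $D\le C2^j$ and $S\le C(j+1)^{3/2}$, and a map $Z:\Psi_j\to\mathcal Z$ such that $\|\psi-\psi'\|_\infty\le2|Z(\psi)-Z(\psi')|$.*

*Proof.* For $q=0,\dots,j+3$, the standard entropy bound for Lipschitz functions partitions $\Psi_j$ into at most $\exp(C2^q)$ classes of diameter at most $2^{-q}$. Label the classes by sign vectors of length $D_q\le C2^q$, any two of which differ in at least a quarter of the coordinates. A greedy choice provides such labels.

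Let $Z(\psi)$ consist of the coordinate $1$ followed by the labels of $\psi$, multiplied by $2^{-q}D_q^{-1/2}$. The bounds on $D$, $S$ and $\sum c_l^2$ follow directly. If $\psi\ne\psi'$, then $2^{-q}<\|\psi-\psi'\|_\infty\le2^{1-q}$ for one of these $q$. The corresponding blocks are at distance at least $2^{-q}$. ∎

For $0<\eta\le1/4$, let $\tau=\tau_\eta$ be the odd function equal to $2(x-\eta)_+-(x-2\eta)_+$ for $x\ge0$. It vanishes for $|x|\le\eta$ and equals $x$ for $|x|\ge2\eta$. Also $|\tau(x)|\le|x|$ and $|\tau(x)-x|\le\eta$.

**Lemma 3.3.** *Let $\Psi=\Psi_j$ with the map $Z$ above, or let $\Psi=\{(x-1)_+\}$ with $Z=1$. Let $u,v$ be scalar systems on $T$. Suppose that the twelve systems*
$$(\pm u-c)_+Z(\psi),\quad(\pm v-c)_+Z(\psi),\qquad c\in\{\eta,2\eta,1/2\},$$
*indexed by $T\times\Psi$, belong to $\mathcal A(\delta,\theta)$. Then*
$$\psi(\tau(u)+\tau(v))\in\mathcal A\bigl(12\delta,\ C[\theta+\delta\|\tau(u)\|_1+\delta\|\tau(v)\|_1]\bigr).$$

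*Proof.* The direct sum of the twelve systems has pointwise norm at most $C(|\tau(u)|+|\tau(v)|)$. By Theorem 3.1, it suffices to obtain the desired system from this sum by a homogeneous $C$-Lipschitz map.

Put $x=\tau(u)+\tau(v)$ and
$$w_u=\min(1,2|\tau(u)|)=2|\tau(u)|-2(|u|-1/2)_+.$$
Define $w_v$ likewise, and let $w=\max(w_u,w_v)$. Since $Z_1=1$, a linear map of norm at most $C$ produces $(x,w_uZ,w_vZ)$. Coordinatewise maxima of positive and negative parts then produce $(x,wZ)$.

Finally, send $(x,wZ(\psi))$ to $w\psi(x/w)$, extended continuously to $w=0$. This map is $C$-Lipschitz. Indeed, $|\psi'|\le1$ and $|\psi(y)-y\psi'(y)|\le3$, while the dependence on $\psi$ is controlled by Lemma 3.2 and
$$|w-\tilde w|+\tilde w|Z-\tilde Z|\le4|wZ-\tilde w\tilde Z|.$$
If $w=1$, the result is $\psi(x)$. If $w<1$, then $|x|\le w$, so both the result and $\psi(x)$ vanish. ∎

## 4. The case $1<p<2$

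In this section and the next, $X$ is as in Theorem 2.1 and $P$ is the orthogonal projection onto $X$. Thus $P_{ii}\le\sigma^2$ and $\sigma^2M\ge1$.

Fix $j\ge0$. Apply Theorem 3.3 with $\lambda=\pm f$, $\delta=\sigma(j+1)^{-2}$ and the numbers $c_l$ of Lemma 3.2. Then apply Lemma 3.3 with $u=f$, $v=0$ and $\eta=1/4$. Since $\psi(\tau(f))=\psi(f)$ and $\|\tau(f)\|_1\le CV(f)$, we get
$$(\psi(f))_{f\in X,\,\psi\in\Psi_j}\in\mathcal A\bigl(C\sigma(j+1)^{-2},\ C\sigma(j+1)^4V(f)\bigr).\tag{4.1}$$
The constant system satisfies
$$\mathbf 1\in\mathcal A(C/\sqrt M,\sqrt M)\subset\mathcal A(C\sigma,\sigma M),\tag{4.2}$$
as one sees by taking $\rho$ proportional to $(1-M^{-1/2}|\sum g_i|)_+$.

Apply Theorem 3.2 to all the systems (4.1) and (4.2). We may also include further scalar systems whose parameters $\delta_q$ sum to at most $C\sigma$, and we will do so in Section 5. Since $\|\psi(f)\|_1\le CV(f)$, inequality (2.3) with $\tilde f=f$ shows that the resulting signs satisfy
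$$\Bigl|\sum_is_i\Bigr|\le C\sigma M,\qquad\Delta_j(f)\le C\sigma2^j(j+1)^4V(f).$$
For $1<p<2$,
$$\sum_k2^{kp}V(2^{-k}f)\le C(p)\|f\|_p^p,\qquad\sum_j2^{j(1-p)}(j+1)^4<\infty.$$
Lemma 2.2, applied to $s$ and $-s$, proves (2.1) for both parts. Each has at least $M/4$ elements when $\sigma_*$ is small.

## 5. The case $p=2$: end of the proof of Theorem 2.1

For $p=2$ the sum $\sum_k4^kV(2^{-k}f)$ diverges, so we need smaller thresholds. For $\theta:X\to[0,\infty)$ define
$$[\theta]=\sup_{f\in X\setminus\{0\}}\|f\|_2^{-2}\sum_{k\in\mathbb Z}4^k\theta(2^{-k}f).$$
This quantity is subadditive, and $[\theta(c\,\cdot)]=c^2[\theta]$ for $c\ne0$.

**Step 1. Decomposition by height.** For $t>0$, let $r_t=r_t(f)$ attain
$$Q_t(f)=\min_{r\in X}\Bigl(\frac12\|f-r\|_2^2+\frac1{4t^2}\|r\|_4^4\Bigr).$$
Put $h_t=f-r_t$ and $\lambda_t=r_t^3/t^2$. The minimum condition gives $h_t=P\lambda_t$. Rescaling gives $h_t(cf)=c\,h_{t/|c|}(f)$ and $Q_t(cf)=c^2Q_{t/|c|}(f)$.

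**Lemma 5.1.** *For $0<\eta\le t\le t'$,*
$$[\|r_t\|_4^4]\le Ct^2,\qquad[\|\lambda_t\|_{4/3}^{4/3}]\le Ct^{-2/3},\tag{5.1}$$
$$[\|h_t-h_{t'}\|_2^2]\le C\log(2t'/t),\tag{5.2}$$
$$[\|h_t\mathbf 1_{|h_t|>\eta}\|_1]\le C\eta^{-1}\log(2t/\eta).\tag{5.3}$$

*Proof.* Strong convexity yields
$$Q_t-Q_{t'}\ge\tfrac12\|r_t-r_{t'}\|_2^2+\tfrac14(t^{-2}-t'^{-2})\|r_t\|_4^4.$$
The function $t\mapsto Q_t(f)$ is nonincreasing, with values in $[0,\|f\|_2^2/2]$. Since $4^kQ_t(2^{-k}f)=Q_{2^kt}(f)$, telescoping gives $[Q_t-Q_{t'}]\le\frac12\lceil\log_2(t'/t)\rceil$. This proves (5.2), and the choice $t'=2t$ proves (5.1).

For (5.3), write $h_t=f-r_\eta-(r_t-r_\eta)$. Considering the largest of the three terms gives
$$|h_t|\mathbf 1_{|h_t|>\eta}\le3|f|\mathbf 1_{|f|>\eta/3}+C\eta^{-3}r_\eta^4+C\eta^{-1}(r_t-r_\eta)^2.$$
The first term contributes at most $C/\eta$, by a geometric sum. Use (5.1) and (5.2) for the other two. ∎

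**Step 2. The high part.** A function $h_t$ can have substantial tails far below height $t$. We control them by descending induction on the height.

**Lemma 5.2.** *There is an absolute $t_0$ such that, for $t\ge t_0$, the system $(h_t(f)-1)_+$, $f\in X$, belongs to $\mathcal A(t^{-1/4},\theta_t)$ with $[\theta_t]\le t^{-1/7}$.*

*Proof.* In this proof we use Theorem 3.3 with $D=1$, with $1$ in place of $\sigma$, and with $\delta=t^{-1/3}$. We have $V(\lambda)\le C\|\lambda\|_{4/3}^{4/3}$ and $V(P\lambda)\le C(M)\|\lambda\|_{4/3}^{4/3}$. By (5.1), the system is therefore in $\mathcal A(Ct^{-1/3},\theta)$ with $[\theta]\le C(M)t^{-1/3}$. This proves the assertion for all $t$ above a number depending on $M$.

It remains to prove the assertion at $t\ge t_0$, assuming it at all heights at least $t^3$. Put
$$\eta=t^{-1/6},\qquad u=h_{t^3},\qquad v=h_t-h_{t^3}=P(\lambda_t-\lambda_{t^3}).$$
For $\eta\le c\le1/2$,
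$$(\pm u(f)-c)_+=c\,\bigl(h_{t^3/c}(\pm f/c)-1\bigr)_+.\tag{5.4}$$
By hypothesis, these systems are in $\mathcal A(\delta,\theta)$ with $[\theta]\le\eta^{-1}t^{-3/7}\le t^{-1/6}$. By Theorem 3.3 and Lemma 5.1, the systems $(\pm v-c)_+$ are in $\mathcal A(C\delta,\theta)$ with
$$[\theta]\le C\eta^{-1}\bigl(\delta^{-1}t^{-2/3}+\delta\log t\bigr)\le Ct^{-1/6}\log t.$$
Also $[\|\tau(u)\|_1+\|\tau(v)\|_1]\le C\eta^{-1}\log t$, by (5.2), (5.3) and $|\tau(v)|\le v^2/\eta$. Lemma 3.3, with the sum of the twelve thresholds, now gives
$$b:=(\tau(u)+\tau(v)-1)_+\in\mathcal A(C\delta,\theta),\qquad[\theta]\le Ct^{-1/6}\log t.$$

The error $e=(h_t-1)_+-b$ satisfies $|e|\le2\eta\mathbf 1_{h_t>1/2}$. Hence (5.3) gives $[\|e\|_1]\le C\eta\log t$ and $[\|b\|_1]\le C\log t$. Apply Lemma 3.1(iv) to $e$, and Theorem 3.1 to the map $(b,e)\mapsto b+e$. We obtain
$$(h_t-1)_+\in\mathcal A(Ct^{-1/3},\theta_t),\qquad[\theta_t]\le Ct^{-1/6}\log^2t.$$
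The constants are absolute, so a large absolute $t_0$ closes the induction. ∎

**Step 3. Choice of signs.** Put $L=\log_2(1/\sigma)$ and
$$u=h_{\sigma^{-14}},\qquad v=h_{\sigma^3}-u,$$
so that $f=u+v+r_{\sigma^3}$. Fix an integer $0\le j\le L$ and put $\eta=2^{-j-4}$. Lemma 5.1 gives
$$[\|v\|_2^2]\le CL,\qquad[\|\tau(u)\|_1+\|\tau(v)\|_1]\le C2^jL.\tag{5.5}$$

We verify the hypotheses of Lemma 3.3 for $\Psi_j$. Let $\eta\le c\le1/2$. Theorem 3.3, with $\lambda=\pm v$, $\delta=\sigma/L$ and $S\le CL^{3/2}$, gives
$$(\pm v-c)_+Z\in\mathcal A(C\sigma/L,\theta),\qquad[\theta]\le C2^j\sigma L^{7/2}.$$

Lemma 5.2, rescaled as in (5.4), gives $(\pm u-c)_+\in\mathcal A(\sigma^{7/2},\theta)$ with $[\theta]\le\sigma^2/\eta$. Multiply this system by each of the $2D\le C/\sigma$ numbers $(Z_l)_+$ and $(-Z_l)_+$. Form the direct sum, and subtract corresponding coordinates using Theorem 3.1. By (5.5),
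$$(\pm u-c)_+Z\in\mathcal A(C\sigma^{5/2},\theta),\qquad[\theta]\le C2^j\sigma.$$

Thus Lemma 3.3 applies. With $\tilde f=\tau(u)+\tau(v)$, it gives
$$(\psi(\tilde f))_{f\in X,\,\psi\in\Psi_j}\in\mathcal A(C\sigma/L,\theta^{(j)}),\qquad[\theta^{(j)}]\le C2^j\sigma L^{7/2}.\tag{5.6}$$
Include these systems, for all $j\le L$, in the choice of signs in Section 4.

The inequality $|f-\tilde f|>2^{-j-2}$ forces $|r_{\sigma^3}|>\eta$. By (5.1),
$$[\#\{|r_{\sigma^3}|>\eta\}]\le C\eta^{-4}\sigma^6\le C\sigma^2.$$
Since $|\psi(\tilde f)|\le|\tau(u)|+|\tau(v)|$, Theorem 3.2 together with (2.3), (5.5) and (5.6) gives
$$[\Delta_j]\le C4^j\sigma L^{7/2},\qquad j\le L.$$
For $j>L$, the trivial bound $\Delta_j(f)\le2^j\#\{f>1\}$ gives $[\Delta_j]\le C2^j$. Consequently $\sum_j4^{-j}[\Delta_j]\le C\sigma L^{9/2}$. Lemma 2.2 yields (2.2) for both parts, which completes the proof of Theorem 2.1. ∎

## 6. The lower bound: proof of Theorem 1.3

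Let $N=\lfloor n/2\rfloor$ and $\Omega=[N]^2\cup\{*\}$. Give each grid point mass $1/(KN^2)$, and give the remaining mass to $*$. Let $X_n$ consist of the functions
$$f(i,j)=x_i+y_j,\qquad f(*)=0.$$
By symmetry, the sum of squares of an orthonormal basis is constant on the grid. It therefore equals $K(2N-1)$, and (1.2) holds.

Assume (1.1). We may suppose $m\le KN^2/2$, since otherwise the bound holds. Test (1.1) on the functions equal to $\mathbf 1_A(i)+\mathbf 1_B(j)$ on the grid. They take integer values and equal $2$ exactly on $A\times B$, so
$$|(\mu_m-\mu)(A\times B)|\le4\varepsilon^p/K<1/(4K).\tag{6.1}$$
In particular, at least half of the rows have $\mu_m$-mass at least $1/(2KN)$.

Put $e_{ij}=(\mu_m-\mu)\{(i,j)\}$. A nonzero sample mass is at least $1/m\ge2/(KN^2)$, so $e_{ij}^2\ge\mu_m\{(i,j)\}/(4m)$. By Khintchine's inequality, some signs $y_j$ satisfy
$$\sum_i\Bigl|\sum_je_{ij}y_j\Bigr|\ge\frac1{\sqrt2}\sum_i\Bigl(\sum_je_{ij}^2\Bigr)^{1/2}\ge\frac18\sqrt{\frac N{Km}}.$$
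The left side is a signed sum over four rectangles, so by (6.1) it is at most $16\varepsilon^p/K$. Hence $m\ge2^{-14}KN\varepsilon^{-2p}$. ∎

## 7. Appendix I. Proofs of Theorems 3.1 and 3.2

**Lemma 7.1.** *Let $a\in\mathcal A(\delta,\theta)$. Suppose that $|b_i(t)|=|a_i(t)|$ and $\langle b_i(s),b_i(t)\rangle\ge\langle a_i(s),a_i(t)\rangle$ for all $i,s,t$. Then $b\in\mathcal A(\delta,\theta)$.*

*Proof.* We may assume $T$ finite. First consider a *fold*: for one $i$, a single coordinate $u(t)$ of $a_i(t)$ is replaced by $|u(t)|$. Let $x$ be the corresponding Gaussian coordinate. With all other variables fixed, set
$$\tilde\rho(x)=\begin{cases}\max(\rho(x),\rho(-x)),&x\le0,\\ \min(\rho(x),\rho(-x)),&x\ge0.\end{cases}$$
Suppose $\tilde\rho(x)>0$. If $x\le0$, then one of $\pm x$ satisfies the old constraints, and $x|u(t)|\le\pm xu(t)$. If $x\ge0$, then both satisfy them. In either case $x$ satisfies the new constraints.

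The function $\tilde\rho$ is locally Lipschitz. On each pair $\{x,-x\}$, the operation permutes the values of the density and, almost everywhere, the values of each $|\nabla_{g_k}\rho|$. It therefore preserves (3.1) and the law of $\alpha$. Thus folds preserve $\mathcal A(\delta,\theta)$.

In general, let $(e_t)_{t\in T}$ be orthonormal and fix $\epsilon>0$. For small $\kappa$, Lemma 3.1 gives $(a_i(t),\kappa e_t)\in\mathcal A(\delta+\epsilon,\theta+\epsilon)$. Join each of its Gram matrices to that of $(b_i(t),\kappa e_t)$ by a segment. All matrices on this segment are $\succeq\kappa^2I$.

Replace the segment by a finite staircase with the same endpoints, whose matrices are all $\succeq\kappa^2I/2$. Each step increases one symmetric pair of off-diagonal entries $(s,t)$ by some $2h\le\kappa^2/2$. If the step starts at $G$, put $u=\sqrt h(e_s-e_t)$. Then $G-uu^{\mathsf T}\succeq0$, so $G$ has a realization with $u$ as one coordinate. Folding this coordinate performs the step.

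Finally, remove $\kappa e_t$ by Lemma 3.1(iii), and let $\kappa,\epsilon\to0$. ∎

*Proof of Theorem 3.1.* Put $\phi=\Phi/(2\Lambda)$. On unit vectors of the cone, $x\mapsto(\phi(x),\sqrt{1-|\phi(x)|^2})$ is a contraction into a unit sphere, because $|\phi|\le1/2$ and $\phi$ is $1/2$-Lipschitz. It therefore does not decrease inner products. By homogeneity and Lemma 7.1,
$$\Bigl(\phi(a),\sqrt{|a|^2-|\phi(a)|^2}\Bigr)\in\mathcal A(\delta,\theta).$$
Remove the last coordinate by Lemma 3.1(iii) and rescale. ∎

For the passage to signs we use the following result.

**Lemma 7.2** ([KL, Lemma 1.4]). *Let $Y$ be a finitely supported random vector with $d_{TV}(Y,Y+6v_i)\le1/3$ for $i\in[M]$. Then there are signs $s_i$ such that $\mathbb EY+\sum_is_iv_i$ lies in the convex hull of the support of $Y$.*

*Proof of Theorem 3.2.* There are finitely many sign choices, so it suffices to treat finitely many systems with finite index sets. Take two copies of each system, extend them by zero to the disjoint union of all the index sets, and form their direct sum. Its vectors lie on coordinate axes. On the union of these axes, the map $\sum_q(x_q-x_q')$ is $\sqrt2$-Lipschitz. By Theorem 3.1, it is enough to prove a one-sided bound for one scalar system $a\in\mathcal A(\delta,\theta)$ with $\delta\le1$.

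Take $\rho$ from Definition 3.1 with $\epsilon\le1$. Under $\rho$, consider
$$Y=\Bigl(\sum_i\langle g_i,a_i(t)\rangle-\Theta_t\Bigr)_{t\in T}.$$
Then $Y\le0$, and $\mathbb EY\ge-\theta-\delta\|a\|_1-O(\epsilon)$ by (3.3). Regard the law of $(\alpha,g)$ as having a density with respect to $d\alpha\,dg$. By (3.1) and (3.3), its derivative in any Gaussian coordinate has $L_1$ norm at most $6$. Hence
$$d_{TV}(Y,Y+a_i/10)\le3/10.$$

To discretize $Y$, first subtract an independent uniform vector in $[0,\epsilon]^T$. The total variation distance is now continuous in the shift, so we may replace the $a_i/10$ by arbitrarily close rational vectors. Round down to a fine grid containing these vectors, which does not increase the distances. Then condition on a large cube. These operations preserve $Y\le0$, change the mean by $O(\epsilon)$, and keep the distances below $1/3$.

Lemma 7.2 gives $\sum_is_ia_i\le60(\theta+\delta\|a\|_1)+O(\epsilon)$. Let $\epsilon\to0$. ∎

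## 8. Appendix II. Proof of Theorem 3.3

We start with a Gaussian change of variables, of the kind studied in [UZ].

**Lemma 8.1.** *Let $G$ be convex and Lipschitz on a Euclidean space. Let $B$ be skew-symmetric, with $|B\nabla G|\le1$ almost everywhere. For a standard Gaussian vector $z$,*
$$\mathbb E\exp\langle z,B\nabla G(z)\rangle\le e^{1/2}.$$

*Proof.* By mollification and Fatou's lemma, assume $G$ smooth. The map $z\mapsto z-B\nabla G(z)$ is injective. Indeed, equal images imply $\langle z-z',\nabla G(z)-\nabla G(z')\rangle=0$. Convexity then forces equal gradients, and hence $z=z'$.

With $A=\nabla^2G$, the Jacobian is $\det(I-A^{1/2}BA^{1/2})\ge1$, since $A^{1/2}BA^{1/2}$ is skew-symmetric. Changing variables gives $\mathbb E\exp(\langle z,B\nabla G\rangle-|B\nabla G|^2/2)\le1$. ∎

By rescaling $\lambda$, it suffices to prove Theorem 3.3 for $c=1$. Put
$$\delta_l=\delta(c_l/S)^{1/3},\qquad\varkappa_l=\sigma^2c_l/\delta_l.$$
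Then
$$\sum_l\delta_l^2=\delta^2,\qquad\varkappa_l\ge\sigma c_l,\qquad\sum_l\varkappa_l=S\sigma^2/\delta.\tag{8.1}$$

**Step 1. A random field.** Let $k\in\mathbb R^D$ have independent coordinates, each a sum of $N$ independent random signs divided by $\sqrt N$. Let $E$ be the complex $L_2$ space of $k$, regarded as a real Euclidean space. For $x\in\mathbb R^D$ define elements of $E$ by
$$\chi(x)=e^{\mathrm i\langle k,x\rangle},\qquad Y(x)=\chi(x)-1-\mathrm i\langle k,x\rangle.$$
Then $|Y(x)|\le\min(|x|^2,2|x|)$.

For $u=(u_1,\dots,u_D)\in(\mathbb R^M)^D$, put $x_i(u)=(c_l(Pu_l)(i))_{l\le D}$. Take independent standard Gaussian vectors $z_1,\dots,z_M$ in $E$ and $\zeta_1,\dots,\zeta_D$ in the range of $P$. For a deterministic $y\in(\mathbb R^M)^D$, set
$$H(u)=\sum_i\langle z_i,\chi(x_i(u))\rangle+\sum_l\varkappa_l\bigl(\langle y_l+\sigma^{-1}\zeta_l,u_l\rangle-V(u_l)\bigr),$$
$$F(y)=\mathbb E\max_uH(u),\qquad F_\beta(y)=\beta^{-1}\,\mathbb E\log\int e^{\beta H(u)}du.$$

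The first sum in $H$ is bounded by $\sum|z_i|$, and $ax-\omega(x)\le Ce^{|a|}-|x|$. These bounds justify dominated convergence and the differentiations below. In particular, the convex functions $F_\beta$ converge to $F$ pointwise as $\beta\to\infty$, and hence locally uniformly.

**Step 2. Choice of $y$.** For fixed $y$ and $\zeta$, the function $G(z)=\max_uH(u)$ is convex and Lipschitz. Almost everywhere, $\nabla_{z_i}G=\chi(x_i(u^*))$ for any maximizer $u^*$.

Fix $l$ and $j$. Let $B$ act on the $i$th copy of $E$ as multiplication by $\mathrm i(c_l/\varkappa_l)P_{ij}k_l$. It is skew-symmetric, and
$$|B\nabla G|^2=(c_l/\varkappa_l)^2P_{jj}\le1.$$
The equation $\nabla H(u^*)=0$ gives
$$u_l^*(j)=\sinh\bigl(y_l(j)+\sigma^{-1}\zeta_l(j)+\langle z,B\nabla G\rangle\bigr).$$
The variance of $\zeta_l(j)$ is at most $\sigma^2$. Lemma 8.1, applied to $\pm B$ conditionally on $\zeta$, yields $\mathbb E|u_l^*(j)|\le e^3$ when $\|y\|_\infty\le2$.

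The vector $(\varkappa_l\mathbb Eu_l^*)_l$ is a subgradient of $F$. Thus $F$ is $e^3\varkappa_l$-Lipschitz in $y_l(j)$ on this cube. By convexity and uniform convergence, for large $\beta$,
$$|\partial F_\beta/\partial y_l(j)|\le21\varkappa_l\qquad\text{when }\|y\|_\infty\le\pi/2.$$

Choose $y$ in the open cube $\|y\|_\infty<\pi/2$ to maximize
$$F_\beta(y)+\sum_{l,j}\varkappa_l\log\cos y_l(j).$$
The first-order condition gives $|\tan y_l(j)|\le21$. The second-order condition then gives $\nabla^2_{y_l}F_\beta\preceq442\varkappa_lI$.

Given $(z,\zeta)$, draw $u,u'$ independently with density proportional to $e^{\beta H}$. We have $\nabla^2_{y_l}F_\beta=\beta\varkappa_l^2\,\mathbb E\operatorname{Cov}(u_l\mid z,\zeta)$. Therefore, for every $i$,
$$\beta\,\mathbb E|x_i(u'-u)|^2\le C\sum_l\frac{c_l^2P_{ii}}{\varkappa_l}\le C\sum_lc_l\delta_l\le C\delta.\tag{8.2}$$

**Step 3. Recentering.** Put
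$$g_i=\chi(-x_i(u))z_i,\qquad v_l(i)=\langle g_i,\mathrm ik_l\rangle,\qquad\zeta_l'=\zeta_l+\frac{\delta_l}\sigma Pv_l,$$
and let $\alpha=(u,\zeta')$. Direct substitution gives
$$H(u+h)-H(u)=\sum_i\langle g_i,Y(x_i(h))\rangle-U_\alpha(h),$$
where
$$U_\alpha(h)=\sum_l\varkappa_l\bigl(V(u_l+h_l)-V(u_l)-\langle y_l+\sigma^{-1}\zeta_l',h_l\rangle\bigr).$$

For fixed $u$, the map $z\mapsto g$ is orthogonal. For fixed $(u,g)$, the map $\zeta\mapsto\zeta'$ is a translation. Hence $(\alpha,g)$ has the following density with respect to Lebesgue measure times $\gamma$:
$$\rho_0=\frac{\prod_l\varphi(\zeta_l'-\sigma^{-1}\delta_lPv_l)}{\int\exp\bigl(\beta\sum_i\langle g_i,Y(x_i(h))\rangle-\beta U_\alpha(h)\bigr)\,dh}.$$
Here $\varphi$ is the standard Gaussian density on the range of $P$. The function $\rho_0$ is smooth in $g$, and
$$\nabla_{g_i}\log\rho_0=\sum_l\frac{\delta_l}\sigma\zeta_l(i)\,\mathrm ik_l-\beta\,\mathbb E_{u'}Y(x_i(u'-u)).$$
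The vectors $\mathrm ik_l$ are orthonormal. By (8.1) and (8.2),
$$\int|\nabla_{g_i}\rho_0|\,d\alpha\,d\gamma\le C\delta.\tag{8.3}$$

**Step 4. The constraints.** For $s\ge0$ we have $\operatorname{arsinh}(x+s)-\operatorname{arsinh}x\le2\operatorname{arsinh}s$. It follows that $\omega(x+s)-\omega(x)-\omega'(x)s\le2\omega(s)$ for all real $s$. Consequently
$$\sum_i\langle g_i,Y(x_i(h))\rangle-2\sum_l\varkappa_lV(h_l)\le H(u+h)-H(u)-\langle\nabla H(u),h\rangle.\tag{8.4}$$
For fixed $h$, translation invariance of Lebesgue measure gives $\mathbb Ee^{\beta(H(u+h)-H(u))}=1$. Integration by parts gives
$$\mathbb E|\nabla H(u)|^2=-\beta^{-1}\mathbb E\operatorname{tr}\nabla^2H(u)=O(\beta^{-1}),$$
uniformly in $y$.

Fix finitely many $h$, and let $R(g)$ be the largest positive part of the left side of (8.4). The last two identities show that $R\to0$ in probability as $\beta\to\infty$. The Lipschitz constant of $R$ does not depend on $\beta$.

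Multiply $\rho_0$ by $\min(1,(2-R/\epsilon)_+)$ and normalize. For fixed $\epsilon$, this increases the bound (8.3) by $o(1)$, and it enforces $R\le2\epsilon$. We conclude that
$$(Y(x_i(h)))_h\in\mathcal A\Bigl(C\delta,\ 2\sum_l\varkappa_lV(h_l)\Bigr).\tag{8.5}$$

**Step 5. Passing to $(t-1)_+Z$.** Take $h_l=(Z_l/c_l)\lambda=\pm\lambda$. Then $x_i(h)=(P\lambda)(i)Z$, and the threshold in (8.5) equals $2S\sigma^2\delta^{-1}V(\lambda)$.

Let $\Gamma_N(x)$ be the coordinates of $-Y(x)$ along the orthonormal vectors $1,\mathrm ik_1,\dots,\mathrm ik_D$. By the central limit theorem,
$$\Gamma_N(x)\longrightarrow\Gamma(x):=(1-e^{-|x|^2/2})(1,x).$$
Evaluated at $(P\lambda)(i)Z$, each of $Y$, $\Gamma_N$ and $\Gamma$ gives a system with $\|\cdot\|_1\le CV(P\lambda)$. Lemma 3.1(iii) therefore gives the bounds of Theorem 3.3 for $\Gamma_N$, uniformly in $N$. On a finite index set, Lemma 3.1(iv) gives $\Gamma-\Gamma_N\in\mathcal A(\delta,o(1))$. Adding the two systems by Lemma 3.1(ii) and Theorem 3.1 gives the same bounds for $\Gamma$.

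The number $\varrho=|Z|\in[1,2]$ is constant on $\mathcal Z$. Put
$$q(t)=\frac{t-1}{t(1-e^{-\varrho^2t^2/2})}\quad(t>1),\qquad q(t)=0\quad(t\le1).$$
Define $\Phi(a,b)=q(b_1/a)\,b$ for $a>0$ and $b\in\mathbb R^D$, and let $\Phi(0)=0$. Then $\Phi$ is homogeneous, and $\Phi(\Gamma(tZ))=(t-1)_+Z$.

Both $q$ and $(1+t^2)q'$ are bounded, so $\Phi$ is $C$-Lipschitz on the convex cone $\{a>0,\ |b|\le2b_1\}$. There it satisfies $|\Phi|\le Cb_1$, and it vanishes on $\{a>0,\ |b|\le-2b_1\}$. Hence it is $C$-Lipschitz on the union of these cones and $0$, which contains every $\Gamma(tZ)$. Theorem 3.1 completes the proof. ∎
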